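\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\arccosh}{\operatorname{arccosh}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\rEM}{\rho_{\mathrm{EM}}}

\title{\bf A phase transition in the convergence complexity of Gibbs samplers for random effects models with a large covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-free convergence results for Gibbs samplers in random effects models let the number of groups, $n$, grow, but keep the number of variance parameters fixed. We study the standard Gibbs sampler for normal random effects with an unknown $p\times p$ covariance matrix and an inverse Wishart prior, where $p$ may grow almost as fast as $n$. Its spectral gap undergoes a sharp phase transition. For the common prior with $p+1$ degrees of freedom and fixed scale, the transition occurs when $p$ is an explicit multiple of $\sqrt n$. Below the threshold the gap stays away from zero, and we find its limit. Above it the gap is exponentially small, and we find the exact exponent. Neither the concentration of the posterior nor the mixing time from a warm start detects the transition. Scaling the prior with its degrees of freedom restores a dimension-free gap for $p$ up to a constant multiple of $n$. We also show that the trap behind the slow phase exists for a broad class of log-concave likelihoods, including logistic mixed models, and that common starting values fall into it.
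\end{abstract}

\section{Introduction}

Convergence complexity analysis asks how the speed of a Markov chain Monte Carlo algorithm depends on the size of the data set and on the number of parameters. Its main test case has been the Gibbs sampler for the normal random effects model, studied by Rosenthal (1996), Yang and Rosenthal (2023), and Davis and Hobert (2020). Davis and Hobert asked whether the convergence rate of this sampler stays away from 1 as the number of groups grows. They also observed that the problem is high-dimensional in appearance only. The rate is that of a two-dimensional chain, in which the number of groups is just a parameter.

This raises the question of what happens when the reduced chain has growing dimension too. Consider the vector version of the same model,
\begin{equation}\label{eq:model}
y_i\mid\theta_i\sim \mathrm N_p(\theta_i,V),\qquad \theta_i\mid\mu,A\sim \mathrm N_p(\mu,A),\qquad i=1,\dots,n,
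\end{equation}
with independent groups and known $V$. Give $\mu$ a flat prior and $A$ an inverse Wishart prior with $\nu>p-1$ degrees of freedom and scale matrix $\psi V$:
\begin{equation}\label{eq:prior}
\pi(\mu,A)\propto |A|^{-(\nu+p+1)/2}\exp\{-\psi\tr(VA^{-1})/2\}.
\end{equation}
Gibbs samplers for such models go back to Gelfand et al.\ (1990). We study the one that alternates between $\theta=(\theta_1,\dots,\theta_n)$ and $(\mu,A)$. Its smaller block has dimension $p(p+3)/2$, and for $p=1$ it is Rosenthal's sampler.

Our main result determines the asymptotic behavior of its geometric convergence rate, $\rho_*$. Let $\kappa$ be the smallest eigenvalue of $V^{-1}\hat A$, where $\hat A$ is the maximum likelihood estimate, and put
\begin{equation}\label{eq:R}
R=\frac{\nu+p}{2\sqrt{n\kappa\psi}} .
\end{equation}
Under the conditions of Section~\ref{sec:main}, if $R$ stays below 1, then
\[
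\rho_*=\max\Big\{1-\frac{\kappa^2}{(1+\kappa)^2},\ e^{-\kappa\psi(1-R)^2/2}\Big\}+o(1).
\]
If $R$ stays above 1, then
\[
1-\rho_*=\exp\Big\{-(1+o(1))(\nu+p)\big(\arccosh R-\sqrt{1-R^{-2}}\big)\Big\}.
\]
Thus, with $\nu=p+1$ and $\psi=1$, the sampler passes from dimension-free to exponentially slow at $p=\sqrt{n\kappa}$. The case $p=1$ answers the question of Davis and Hobert.

The slow phase is caused by nearly singular values of $A$. These carry almost no posterior mass, but they hold the chain for an exponentially long time. Our second result is a non-asymptotic bound showing that this trap does not depend on the normal likelihood. A chain started from the prior, or from equal random effects, is caught in it.

Section~\ref{sec:back} sets out notation and two general lemmas. The main theorem is in Section~\ref{sec:gibbs}. Section~\ref{sec:start} treats starting values and other likelihoods, and Section~\ref{sec:disc} describes what remains open. Proofs are given in the Appendix.

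\section{Markov Chain Background}\label{sec:back}

Let $\pi(\theta,x)$ be a positive joint density, where $x$ ranges over an open subset $\X$ of a Euclidean space. We use $\pi$ for its marginal and conditional densities as well, and $\Pi$ for the distribution of $x$. The two-block Gibbs sampler converges at the same rate as its $x$-marginal, which moves by $x\to\theta\to x'$. Call the kernel of this chain $K$. Its \emph{geometric convergence rate} $\rho_*$ is the infimum of those $\rho$ for which $\sup_t\rho^{-t}d_{\mathrm{TV}}(K^t(x,\cdot),\Pi)<\infty$ for every $x$.

As an operator on $L^2(\Pi)$, $K=PP^*$, where $Pg(x)=\E[g(\theta)\mid x]$. So $K$ is self-adjoint and positive, and $\langle f,(I-K)f\rangle=\E\Var(f\mid\theta)$ (Liu et al., 1994). Let $\lambda_*$ be its norm on the mean-zero functions. The \emph{spectral gap} is $1-\lambda_*$. Always $\lambda_*\le\rho_*$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). If each $K(x,\cdot)$ has a bounded density with respect to $\Pi$, then Cauchy--Schwarz gives $\rho_*=\lambda_*$.

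For $D\subset\X$, define
\[
\lambda(D)=\|1_DK1_D\|=\|1_DP\|^2 .
\]
This is the geometric rate at which the probability of remaining in $D$ decays. The second expression shows that
\begin{equation}\label{eq:facts}
\Pi(D)\le\lambda(D),\qquad \|1_DK\|\le\lambda(D)^{1/2},\qquad \lambda\Big(\bigcup_kD_k\Big)\le\sum_k\lambda(D_k).
\end{equation}
A function of norm 1 that vanishes off $D$ has variance at least $1-\Pi(D)$. Hence
\begin{equation}\label{eq:lower}
(1-\lambda_*)(1-\Pi(D))\le1-\lambda(D).
\end{equation}

We need two tools whose constants do not involve the dimension of $\X$. The first bounds $\lambda(D)$ by moving $D$ toward higher probability. It is a Schur test whose weight is a likelihood ratio, as in the inequality of Chapman and Robbins (1951).

\begin{lemma}\label{lem:transport}
Let $\Gamma$ be an injective $C^1$ map from an open set containing $D$ into $\X$, with Jacobian determinant $J>0$. Then
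\[
\lambda(D)\le\sup_{x\in D}\frac1{J(x)}\,\E\Big[\frac{\pi(\theta,x)}{\pi(\theta,\Gamma(x))}\,\Big|\,x\Big].
\]
\end{lemma}

The second combines the Cram\'er--Rao and Brascamp--Lieb inequalities. Global bounds of a similar kind, leading from a Poincar\'e inequality to a spectral gap, are known for proximal samplers (Chen et al., 2022; Gu et al., 2026). We need a local one.

\begin{lemma}\label{lem:CR}
Let $\pi(\theta\mid x)$ be a smoothly parametrized exponential family with Fisher information $\mathcal I(x)$, and let $\pi(\theta\mid x)/\pi(\theta)$ be bounded for each $x$. Suppose that, on a convex open set $D$, the matrix $\mathcal H=-\nabla^2\log\pi(x)$ is positive definite and $\mathcal I\preceq C\mathcal H$. Then $\langle f,Kf\rangle\le\frac{C}{1+C}\|f\|^2$ for every mean-zero $f$ that vanishes off $D$.
\end{lemma}

\section{The Multivariate Gibbs Sampler}\label{sec:gibbs}

\subsection{What is known?}

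An affine change of variables, which does not affect the rate, reduces \eqref{eq:model}--\eqref{eq:prior} to the case $V=I$ and $\bar y=0$. We work in this form and write
\[
S=\frac1n\sum_iy_iy_i^T,\qquad B=A^{-1},\qquad M=(I+B)^{-1},\qquad W=I-M=(I+A)^{-1}.
\]
Let $x=(\mu,B)$, $Q=\sum_i(\theta_i-\mu)(\theta_i-\mu)^T$ and $\alpha=(n+\nu-p-1)/2$. Suppressing the data, the posterior density is
\begin{equation}\label{eq:joint}
\pi(\theta,x)\propto|B|^{\alpha}\exp\Big\{-\frac12\tr B(\psi I+Q)-\frac12\sum_i\|y_i-\theta_i\|^2\Big\}.
\end{equation}
Given $x$, the $\theta_i$ are independent $\mathrm N_p(W\mu+My_i,M)$. With $N=n+\nu-1$ and $T=\psi I+\sum_i(\theta_i-\bar\theta)(\theta_i-\bar\theta)^T$, the other block is drawn from
\begin{equation}\label{eq:cond}
B\mid\theta\sim\mathrm{Wishart}_p(N,T^{-1}),\qquad \mu\mid B,\theta\sim\mathrm N_p(\bar\theta,A/n).
\end{equation}
The ratio $\pi(\theta\mid x)/\pi(\theta)$ is proportional to $|T|^{N/2}e^{-\tr(BQ)/2}$. It is bounded in $\theta$ because $Q\succeq T-\psi I$. Therefore $\rho_*=\lambda_*$.

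For $p=1$, Rosenthal (1996) gave quantitative bounds for fixed $n$. Yang and Rosenthal (2023) showed that the mixing time from a suitable starting point is bounded in $n$, and Davis and Hobert (2020) found numerical evidence that the gap stays positive. Qin and Hobert (2022), Davis and Hobert (2020) and Jin and Hobert (2021) proved that $\rho_*\to0$ for related samplers. Those results concern scalar variance components and require the number of replicates per group to grow faster than $n$. Ascolani and Zanella (2024) obtained bounded warm-start mixing times for general likelihoods. Their argument uses the Bernstein--von Mises theorem for a hyperparameter of fixed dimension, and, as they explain, it does not control the spectral gap. We know of no earlier result on the rate when the dimension of $A$ grows.

A normal approximation suggests that $\rho_*$ should be close to the rate of the corresponding EM algorithm, which is the largest fraction of missing information (Dempster et al., 1977; Sahu and Roberts, 1999). Let $s=1+\kappa$ be the smallest eigenvalue of $S$. When $\kappa>0$, the maximum likelihood estimate is $\hat A=S-I$, and the EM rate is
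\[
\rEM=1-\frac{\kappa^2}{(1+\kappa)^2}.
\]

\subsection{A phase transition}\label{sec:main}

We let $n\to\infty$, possibly along a subsequence, and allow $p$, $\nu$, $\psi$ and the data to depend on $n$. Put $d=\nu+p$. The conditions are as follows.
\begin{itemize}
\item[(A1)] There are constants $0<\kappa_0\le\kappa_1$ such that $\kappa_0I\preceq S-I\preceq\kappa_1I$.
\item[(A2)] $\psi$ is bounded away from zero, and $\psi+d\log(2+d/\psi)=o(n)$.
\end{itemize}
If $p=o(n)$ and the data come from the model, with the eigenvalues of $A$ in a fixed compact subset of $(0,\infty)$, then (A1) holds with probability tending to 1. When $\nu$ is of order $p$, (A2) reads $p\log p=o(n)$ for fixed $\psi$, and $p=o(n)$ for $\psi$ proportional to $\nu$. Recall $R$ from \eqref{eq:R}, and for $R>1$ set
\[
\Phi(R)=\arccosh R-\sqrt{1-R^{-2}}>0 .
\]

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{itemize}
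\item[(i)] If $\limsup R<1$, or if $\psi$ is bounded, then
\[
\rho_*=\max\big\{\rEM,\ \exp\big(-\tfrac12\kappa\psi(1-R)_+^2\big)\big\}+o(1).
\]
\item[(ii)] If $\liminf R>1$, then $-\log(1-\rho_*)=(1+o(1))\,(\nu+p)\,\Phi(R)$.
\end{itemize}
\end{theorem}

Here is the intuition. Suppose that $A$ has one very small eigenvalue $a$, in the direction where $S$ is smallest. One iteration changes $\log a$ by roughly
\[
\kappa a+\frac{\psi}{na}-\frac{\nu+p}{n}+\frac{2}{\sqrt n}\,\mathrm N(0,1).
\]
The data and the prior scale push $a$ up. The degrees of freedom and the other $p-1$ coordinates push it down. The minimum of the drift over $a$ is $2\sqrt{\kappa\psi/n}\,(1-R)$. For $R<1$, it is positive and at least of the order of the noise, which gives the second term in (i). For $R>1$, the drift is negative on an interval, and the exponent in (ii) is the height of the resulting barrier.

That inverse gamma priors can create a second mode is known for $p=1$ (Liu and Hodges, 2003). Our proof also follows a familiar principle from small random perturbations of maps, that the spectrum is determined near the recurrent points (see, e.g., Mayberry, 2009). The difficulty here is that there are about $p^2/2$ coordinates, possibly far more than $n$, so the noise is not small in Euclidean norm and a Laplace approximation is unavailable. Lemma~\ref{lem:transport} lets us localize using only rank-one moves, at a cost of $e^{O(p)}$ rather than $e^{O(p^2)}$.

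\subsection{Consequences for the choice of prior}

\begin{corollary}\label{cor}
Assume (A1).
\begin{itemize}
\item[(a)] Let $\nu=p+1$ and $\psi=1$. If $p/\sqrt n\to c\in[0,\infty)$, then
\[
\rho_*=\max\{\rEM,\,e^{-(\sqrt\kappa-c)_+^2/2}\}+o(1).
\]
If $p\sim n^\gamma$ with $1/2<\gamma<1$, then $1-\rho_*=n^{-(2\gamma-1+o(1))p}$.
\item[(b)] Let $\psi=\psi_0\nu$ with $\psi_0>0$ fixed. If $\nu\to\infty$ and $\nu=o(n)$, then $\rho_*=\rEM+o(1)$. Moreover, there is a $\delta=\delta(\kappa_0,\kappa_1,\psi_0)>0$ such that $\rho_*\le1-\delta$ whenever $1\le\nu\le\delta n$.
\end{itemize}
\end{corollary}

For Rosenthal's sampler with a fixed $\mathrm{IG}(a,b)$ prior, we have $p=1$, $\nu=2a$ and $\psi=2b/V$. In the original units, with $\hat A=n^{-1}\sum_i(y_i-\bar y)^2-V$, Theorem~\ref{thm:main} becomes
\[
\rho_*=\max\big\{1-\hat A^2/(\hat A+V)^2,\ e^{-b\hat A/V^2}\big\}+o(1).
\]

\section{Starting Values and Other Likelihoods}\label{sec:start}

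\subsection{Warm starts}

The next result holds on both sides of the threshold. It extends the warm-start conclusion of Ascolani and Zanella (2024), for this model, to a hyperparameter of growing dimension. It also shows that such conclusions are compatible with an exponentially small gap.

\begin{proposition}\label{prop:warm}
Assume (A1) and (A2), and fix $\delta>0$. There is a $c>0$ such that, for large $n$, $\Pi(\|A-\hat A\|>\delta)\le e^{-cn}$, where $\|\cdot\|$ is the operator norm. Moreover, for every initial distribution $\Pi_0\le L\Pi$ and every $t$,
\[
d_{\mathrm{TV}}(\Pi_0K^t,\Pi)\le L\{(\rEM+\delta)^t+e^{-cn}\}.
\]
\end{proposition}

\subsection{A trap for log-concave likelihoods}

Now replace the first stage of \eqref{eq:model} by arbitrary positive log-concave likelihoods $L_i(\theta_i)$. Keep the prior \eqref{eq:prior} with $V=I$, and assume that the posterior is proper. The update \eqref{eq:cond} is unchanged. Let $g_i(x)=A^{-1}(\E[\theta_i\mid x]-\mu)$, which equals $\E[\nabla\log L_i(\theta_i)\mid x]$ by integration by parts. We assume the following.
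\begin{itemize}
\item[(A3)] For some $\bar s>0$ and all $x$, $\ n^{-1}\sum_i(g_i-\bar g)(g_i-\bar g)^T\preceq\bar sI$.
\end{itemize}
In the normal model $g_i-\bar g=Wy_i$, so we can take $\bar s=\|S\|$. In a logistic random coefficient model, with covariates $z_{i1},\dots,z_{ir_i}$ in group $i$, we have $g_i=\sum_jc_{ij}z_{ij}$ with $|c_{ij}|\le1$. By Cauchy--Schwarz, (A3) then holds with $\bar s=\|n^{-1}\sum_{i,j}r_iz_{ij}z_{ij}^T\|$, whatever the responses are.

From now on, $a_1\le\dots\le a_p$ denote the eigenvalues of $A$.

\begin{theorem}\label{thm:trap}
Assume (A3), $16\le\nu\le n$ and $\nu^2\ge64\bar s\psi n$. Put $a^*=\nu/(8\bar sn)$ and $k=\lfloor\nu/16\rfloor$. From any state with $a_1\le a^*/2$, the probability that $a_1\le a^*$ throughout the next $t$ iterations is at least $(1-2^{-k})^t$. Furthermore,
\[
(1-\lambda_*)\,\Pi(a_1>a^*)\le2^{-k}.
\]
\end{theorem}

Since $\nu>p-1$, no choice of $\nu\le n$ avoids the trap once $p\ge17+8\sqrt{\bar s\psi n}$. Either the posterior itself concentrates on $\{a_1\le a^*\}$, or the gap is exponentially small.

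The starting condition is easily met. A draw of $A$ from the prior has $a_1\le\psi/\chi^2_\nu$. Starting from $\theta_1=\dots=\theta_n$ gives $a_1\le\psi/\chi^2_N$. As $a^*/2\ge4\psi/\nu$, both starts satisfy $a_1\le a^*/2$, except with probability exponentially small in $\nu$.

\section{Discussion}\label{sec:disc}

The results suggest two precautions when $A$ is large: let the prior scale grow with the degrees of freedom, and avoid nearly singular starting values. With a fixed scale and $\sqrt n\ll p\ll n/\log n$, the posterior is well behaved, and a run from a warm start will give no sign that the gap is exponentially small.

Several cases are not covered. Theorem~\ref{thm:main} does not describe the window $R\to1$ when $\psi\to\infty$, and it requires $\hat A$ to stay away from singular matrices. When $p/n$ has a positive limit, Corollary~\ref{cor}(b) applies only if that limit is small, and it does not identify the limiting rate. For non-normal likelihoods we have established the trap, but not a fast phase.

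\bigskip
\noindent{\LARGE\bf Appendix}
\appendix

\section{Proofs of Lemmas~\ref{lem:transport} and \ref{lem:CR}}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
By Cauchy--Schwarz,
\[
\pi(x)\,(Pg(x))^2\le\E\Big[\frac{\pi(\theta,x)}{\pi(\theta,\Gamma(x))}\,\Big|\,x\Big]\int g(\theta)^2\,\pi(\theta,\Gamma(x))\,\df\theta .
\]
Integrate over $D$. A change of variables gives $\int_DJ(x)\int g^2\,\pi(\theta,\Gamma(x))\,\df\theta\,\df x\le\|g\|^2$, and the bound on $\|1_DP\|^2$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:CR}]
Take $\|f\|=1$, and put $g=P^*f$, $h=Pg$ and $\lambda=\langle f,h\rangle=\|g\|^2$. Let $v=\min_b\int_D(h-b)^2\df\Pi$. Then $\lambda^2\le v\le\|h\|^2$. The Cram\'er--Rao inequality gives $(u^T\nabla h)^2\le\Var(g\mid x)\,u^T\mathcal Iu$ for all $u$. Hence $\nabla h^T\mathcal H^{-1}\nabla h\le C\,\Var(g\mid x)$ on $D$. The inequality of Brascamp and Lieb (1976), applied to the restriction of $\Pi$ to the convex set $D$, states that $v\le\int_D\nabla h^T\mathcal H^{-1}\nabla h\,\df\Pi$. So
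\[
v\le C(\|g\|^2-\|h\|^2)\le C(\lambda-v).
\]
Thus $\lambda^2\le v\le C\lambda/(1+C)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The plan is as follows. Up to an exponentially small error, $K$ splits into a part near the maximum likelihood estimate and a part near the singular matrices (Lemma~\ref{lem:loc}). Lemma~\ref{lem:law} describes the posterior law of a small eigenvalue of $A$. The first part of $K$ contributes $\rEM$ (Lemma~\ref{lem:bulk}). The second is bounded from above in Lemma~\ref{lem:up}, and matching lower bounds on $\lambda_*$ are given in Lemmas~\ref{lem:slow} and \ref{lem:crit}.

\subsection{Preliminaries}

Throughout, (A1) and (A2) hold and $n$ is large. In particular, $p$, $\nu$ and $\psi$ are $o(n)$. Constants $C$ depend only on $\kappa_0$ and $\kappa_1$. Constants $c>0$ may also depend on fixed small parameters $\varepsilon$ and $\delta$. Both may change from line to line. Let $v$ be a unit eigenvector of $A$ for $a_1$, and put $a_2=\infty$ if $p=1$. Primes on $B$ and $a_1$ refer to the next state of the chain.

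Fix $\varepsilon_0\le\kappa_0/4$, sufficiently small in terms of $\kappa_0$ and $\kappa_1$. For $0<\varepsilon\le\varepsilon_0$, define
\begin{align*}
D_0&=D_0(\varepsilon)=\{\|W-S^{-1}\|<\varepsilon,\ \|W\mu\|<\varepsilon\},\\
D_1&=D_1(\varepsilon)=\{a_1<\varepsilon,\ \text{and no }a_i\text{ lies in }[\varepsilon,\kappa_0/2]\}.
\end{align*}
On $D_0$ we have $\|A-\hat A\|\le C\varepsilon$ and $a_1\ge\kappa_0/2$, so the two sets are disjoint.

Let $\beta=(d+1)/2$ and $S_\mu=S+\mu\mu^T$. Integrating $\theta$ out of \eqref{eq:joint} and using $\df B=|M|^{-p-1}\df M$, we find that $(\mu,M)$ has density proportional to
\begin{equation}\label{eq:marg}
|W|^{\alpha}|M|^{-\beta}\exp\{-\psi\tr(M^{-1})/2-n\tr(WS_\mu)/2\}.
\end{equation}
For fixed $\mu$, put
\[
\Lambda(B)=-\frac n2\log|I+B|+\frac n2\tr\{S_\mu(I+B)^{-1}\}.
\]
As a function of $B$, $\pi(\mu,B)\propto|B|^\alpha e^{\Lambda(B)-\psi\tr B/2}$. Also $\E[e^{-\tr(\Delta Q)/2}\mid x]=e^{\Lambda(B+\Delta)-\Lambda(B)}$. So for a map $\Gamma(\mu,B)=(\mu,B-\Delta)$, with $\Delta=\Delta(B)$ and $B\pm\Delta\succ0$, Lemma~\ref{lem:transport} gives $\log\lambda(D)\le\sup_D\mathcal E$, where
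\begin{equation}\label{eq:E}
\mathcal E=\Lambda(B+\Delta)-\Lambda(B)-\alpha\log|I-A\Delta|-\frac\psi2\tr\Delta-\log J .
\end{equation}

After an orthogonal transformation of the centered $\theta_i$, one step of the chain can be written as
\begin{equation}\label{eq:step}
\Theta=YM+ZM^{1/2},\qquad T=\psi I+\Theta^T\Theta,\qquad B'=T^{-1/2}\,\Xi\,T^{-1/2}.
\end{equation}
Here $Y$ is a fixed $(n-1)\times p$ matrix with $Y^TY=nS$, the entries of $Z$ are iid $\mathrm N(0,1)$, and $\Xi\sim\mathrm{Wishart}_p(N,I)$ is independent of $Z$. In particular, for a $\chi_N^2$ variable independent of $T$,
\begin{equation}\label{eq:a1}
v^TB'v=\chi^2_N\,v^TT^{-1}v,\qquad\text{and hence}\qquad a_1'\le v^TTv/\chi^2_N .
\end{equation}
Finally, the unit sphere has a $1/4$-net $\mathcal N$ with at most $9^p$ points, and $\|G\|\le2\max_{u\in\mathcal N}|u^TGu|$ for symmetric $G$. Together with $\chi^2$ tail bounds, this gives, for any number of degrees of freedom $N$ and $0<\delta<1$,
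\begin{equation}\label{eq:wish}
\Pr(\|\Xi/N-I\|>\delta)\le2\cdot9^pe^{-N\delta^2/32}.
\end{equation}

\subsection{Localization}

\begin{lemma}\label{lem:loc}
$\lambda((D_0\cup D_1)^c)\le e^{-cn}$ and $\|1_{D_0}K1_{D_1}\|\le e^{-cn}$.
\end{lemma}

\begin{proof}
Fix $0<\delta\le1/4$. First take $\Gamma(\mu,B)=(\mu-M\mu/2,B)$, for which $J\ge2^{-p}$. Normal calculations give
\[
\frac{\pi(x)}{\pi(\Gamma(x))}=e^{-n\mu^TW(M-M^2/4)\mu/2},\qquad
\E\Big[\frac{\pi(\theta\mid x)}{\pi(\theta\mid\Gamma(x))}\,\Big|\,x\Big]=e^{n\mu^TMW^2\mu/4}.
\]
Since $M/4+W/2\preceq I/2$, the product is at most $e^{-n\mu^TMW\mu/4}$. By Lemma~\ref{lem:transport},
\[
\lambda(\{\mu^TMW\mu>\delta\})\le2^pe^{-n\delta/4}.
\]

Next fix a unit vector $u$ and $|\tau|\le1/2$. Write
\[
a=u^TAu,\qquad m=u^TMu,\qquad z=u^TMS_\mu Mu,
\]
and take $\Delta=\tau uu^T/a$. On each line parallel to $uu^T$, the quantity $1/a$ is an affine coordinate, and $B\mapsto B-\Delta$ multiplies it by $1-\tau$. So the map is injective, $J=|I-A\Delta|=1-\tau$, and
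\[
\mathcal E=-\frac n2\log\Big(1+\frac{\tau m}a\Big)-\frac n2\,\frac{\tau z/a}{1+\tau m/a}-(\alpha+1)\log(1-\tau)-\frac{\psi\tau}{2a}.
\]
Suppose that $\mu^TMW\mu\le\delta$. Since $M^2=AMW$, Cauchy--Schwarz gives $(u^TM\mu)^2\le\delta a$. Also $M^2\preceq M\preceq A$, so $m\le a$ and $z\le Ca$. Thus, uniformly,
\[
\mathcal E\le-\frac{n\tau}2\,\frac{m+z-a}{a}+Cn\tau^2+\frac{\psi|\tau|}{2a}+o(n).
\]
Let $G=M+MSM-A=M(S-I-A)M$, so that $m+z-a=u^TGu+(u^TM\mu)^2$. On the set where $\pm u^TGu>2\delta(1+a)$, we have $\pm(m+z-a)>\delta(1+a)$, which forces $a\ge\delta/C$. Choosing $\tau$ to be a small multiple of $\pm\delta$ gives $\mathcal E\le-cn$ on this set.

Now sum over both signs and all $u\in\mathcal N$, using \eqref{eq:facts}. Outside a set $D$ with $\lambda(D)\le e^{-cn}$, we have
\[
\mu^TMW\mu\le\delta\qquad\text{and}\qquad|u^TGu|\le2\delta(1+u^TAu)\quad\text{for all }u\in\mathcal N .
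\]
Because $\|G+A\|\le C$ and $2\delta\le1/2$, it follows that $\|A\|\le C$, and then that $\|G\|\le C\delta$. If $u$ is a unit eigenvector of $A$ with eigenvalue $a\le\kappa_0/2$, then $u^TGu\ge(\kappa_0/2)a^2/(1+a)^2$. So if $\delta$ is a small enough multiple of $\varepsilon^2$, no eigenvalue lies in $[\varepsilon,\kappa_0/2]$. Then either $x\in D_1$ or $a_1>\kappa_0/2$. In the latter case $\|S-I-A\|\le C\delta$ and $\|\mu\|^2\le C\delta$, so $x\in D_0$. This proves the first claim.

For the second, project $\Theta$ in \eqref{eq:step} onto the orthogonal complement of the columns of $Y$. This shows that $M^{-1/2}TM^{-1/2}$ dominates a $\mathrm{Wishart}_p(n-1-p,I)$ matrix. By \eqref{eq:wish}, with probability at least $1-e^{-cn}$, we have $T\succeq nM/2$ and $\Xi\preceq2nI$, and so $(B')^{-1}\succeq M/4$. Hence $K(x,D_1)\le e^{-cn}$ for $x\in D_0$. Now integrate the bound $(K1_{D_1}f)(x)^2\le K(x,D_1)\,(Kf^2)(x)$ over $D_0$.
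\end{proof}

\subsection{The law of the smallest eigenvalue}

\begin{lemma}\label{lem:law}
(a) $\Pi(a_1<\varepsilon_0)\le e^{-cn}$ and $\Pi(D_0^c)\le e^{-cn}$.

(b) Let $\underline a\le\overline a$ satisfy $\overline a\to0$ and $\psi/\underline a=o(n)$. There is a sequence $\delta_n\to0$ with the following property. Let
\[
\mathcal G=\{a_2\ge\varepsilon_0,\ v^TSv\le s+\delta_n\},\qquad r(u)\,\df u=\Pi(\log a_1\in\df u,\ \mathcal G).
\]
Then, uniformly for $u\in U=[\log\underline a,\log\overline a]$,
\begin{equation}\label{eq:r}
(\log r)'(u)=\tfrac12\{(1+o(1))n\kappa e^u+\psi e^{-u}-d+1\}.
\end{equation}
Moreover, $\Pi(a_1\le\overline a,\ \mathcal G^c)\le n^{-1}\min_Ur$.
\end{lemma}

\begin{proof}
Integrate $\mu$ out of \eqref{eq:marg}. Label the eigenpairs $(m_i,o_i)$ of $M$ in random order, and let $\sigma_i=o_i^TSo_i\in[s,1+\kappa_1]$. With respect to Lebesgue measure times Haar measure, their density is proportional to
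\[
\prod_{i<j}|m_i-m_j|\prod_iq(m_i,\sigma_i),\qquad q(m,\sigma)=(1-m)^{\alpha-1/2}m^{-\beta}e^{-\psi/(2m)+n\sigma m/2}.
\]
Given all the eigenvectors and the other eigenvalues (``the rest''), $m_i$ has density
\begin{equation}\label{eq:oned}
\mathcal Z^{-1}q(m,\sigma_i)\prod_{j\ne i}|m-m_j|,\qquad0<m<1 .
\end{equation}
Let $F(\sigma)=\frac12\max_m\{\log(1-m)+\sigma m\}=\frac12(\sigma-1-\log\sigma)$, which is positive and strictly increasing for $\sigma>1$. We claim that $\mathcal Z=e^{nF(\sigma_i)+o(n)}$, uniformly in the rest. For the upper bound, the product in \eqref{eq:oned} is at most 1, $\alpha\sim n/2$, and (A2) gives
\[
\sup_{0<m<1}m^{-\beta}e^{-\psi/(2m)}\le\max(1,2\beta/\psi)^\beta=e^{o(n)} .
\]
For the lower bound, integrate over an interval of small fixed length $\delta$ around $1-1/\sigma_i$. There $q\ge e^{nF(\sigma_i)-C\delta n-o(n)}$. The average of $\log|m-m_j|$ over the interval is at least $\log(\delta/(2e))$. By Jensen's inequality, the integral of the product is at least $\delta(\delta/(2e))^p=e^{-o(n)}$. As $\delta$ is arbitrary, the claim follows.

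Consequently, for $0<b<1$,
\begin{equation}\label{eq:small}
\Pr(m_i\le b\mid\text{rest})\le\exp\{-nF(\sigma_i)+n\sigma_ib/2+o(n)\}.
\end{equation}
Taking $b=\varepsilon_0$ and summing over $i$ gives the first bound in (a). The second then follows from Lemma~\ref{lem:loc} and \eqref{eq:facts}.

For (b), first define $\mathcal G$ with a fixed $\delta$ in place of $\delta_n$. By \eqref{eq:small} with $b=\overline a$,
\begin{align*}
\Pi(a_1\le\overline a,\ v^TSv>s+\delta)&\le p\,e^{-nF(s+\delta)+o(n)},\\
\Pi(a_1\le\overline a,\ a_2<\varepsilon_0)&\le\sum_{i\ne j}\Pr(m_j\le\varepsilon_0)\,e^{-nF(s)+o(n)} .
\end{align*}
Both are at most $e^{-nF(s)-cn}$.

On $D_0(\varepsilon)$ we have $v^TSv\le s+C\varepsilon$. So by (a), with probability at least $1/(2p)$, the following event occurs: $\sigma_1\le s+C\varepsilon$, and the eigenvalues of $A$ with labels other than 1 are at least $\kappa_0/2$. This event does not involve $m_1$. On it, \eqref{eq:oned} shows that the conditional density of $\log\{m_1/(1-m_1)\}$ is at least $e^{-nF(s+C\varepsilon)-o(n)}$ throughout $U$. Since $\varepsilon$ is arbitrary, $\min_Ur\ge e^{-nF(s)-o(n)}$. This proves the last assertion for each fixed $\delta$, and hence for some $\delta_n$ tending to zero slowly.

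Finally, on $U$ the function $r$ is a mixture of the densities \eqref{eq:oned}, written in the variable $u=\log a$, where $m=a/(1+a)$. In this mixture $\sigma_i\in[s,s+\delta_n]$, and the other $m_j$ are bounded away from zero. With $w=1-m$, each component has logarithmic derivative
\[
-(\alpha-\tfrac12)m-\beta w+\frac{\psi}{2a}+\frac{n\sigma_imw}2+(w-m)-\sum_{j\ne i}\frac{mw}{m_j-m}.
\]
Since $a\to0$ and $d=o(n)$, this equals the right side of \eqref{eq:r}, uniformly.
\end{proof}

\subsection{Near the maximum likelihood estimate}

\begin{lemma}\label{lem:bulk}
(a) If $f$ has mean zero and vanishes off $D_0$, then $\langle f,Kf\rangle\le(\rEM+C\varepsilon)\|f\|^2$.

(b) $\lambda_*\ge\rEM-o(1)$.
\end{lemma}

\begin{proof}
Write $\hat m=\kappa/s$, so that $\rEM=1-\hat m^2$.

(a) Use the coordinates $(\eta,W)$, where $\eta=W\mu$. In these coordinates $D_0$ is convex, and the density is \eqref{eq:marg} divided by $|W|$. In a direction $(h,H)$, the quadratic forms of Lemma~\ref{lem:CR} are
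\begin{align*}
\mathcal H&=(\alpha-1)\tr\{(W^{-1}H)^2\}+n(h-H\mu)^TW^{-1}(h-H\mu)\\
&\qquad-\beta\tr\{(M^{-1}H)^2\}+\psi\tr\{(M^{-1}H)^2M^{-1}\},\\
\mathcal I&=\tfrac n2\tr\{(M^{-1}H)^2\}+n\tr(M^{-1}HSH)+nh^TM^{-1}h .
\end{align*}
Take a basis in which $S=\mathrm{diag}(s_i)$, and let $\hat m_i=1-1/s_i\ge\hat m$. On $D_0$, up to factors $1+O(\varepsilon)$ that are uniform in $p$ and in the direction, these forms equal
\begin{align*}
&\frac n2\sum_{i,j}s_is_jH_{ij}^2+n\sum_is_ih_i^2\qquad\text{and}\\
&\frac n2\sum_{i,j}\Big(\frac1{\hat m_i\hat m_j}+\frac{s_j}{\hat m_i}+\frac{s_i}{\hat m_j}\Big)H_{ij}^2+n\sum_i\frac{h_i^2}{\hat m_i}.
\end{align*}
The ratios of corresponding coefficients are $1/(\hat m_i\hat m_j)-1$ and $1/\hat m_i-1$. So $\mathcal I\preceq(\hat m^{-2}-1+C\varepsilon)\mathcal H$, and Lemma~\ref{lem:CR} gives (a).

(b) Let $u$ be a unit eigenvector of $S$ for $s$, and let $f=\log(u^TBu)$. This function is square integrable, since the density of $B$ is bounded by a multiple of a Wishart density. By \eqref{eq:cond},
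\[
\Var(f\mid\theta)=\Var(\log\chi_N^2)=(2+o(1))/n .
\]
To bound $\Var f$ from below, let $\partial$ denote differentiation along $B+tuu^T$, and let $\ell=-\log\pi(\mu,B)$. Choose a Lipschitz cutoff $0\le\zeta\le1$ that equals 1 on $D_0(\varepsilon/2)$, vanishes off $D_0(\varepsilon)$, and has $|\partial\zeta|\le C/\varepsilon$. Integration by parts gives
\[
\E[\zeta\,\partial f]=\E[(f-\E f)(\zeta\,\partial\ell-\partial\zeta)],\qquad
\E(\zeta\,\partial\ell-\partial\zeta)^2=\E[\zeta^2\partial^2\ell+(\partial\zeta)^2].
\]
Define $a,m,z$ as in the proof of Lemma~\ref{lem:loc}. On $D_0$ we have $\partial f=\kappa+O(\varepsilon)$ and
\[
\partial^2\ell=\alpha a^2-\tfrac n2m^2-nmz=\tfrac n2\{\kappa^2-\hat m^2-2s\hat m^3+O(\varepsilon)\}=\tfrac n2\{\kappa^2\hat m^2+O(\varepsilon)\}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:law}(a), $\Var f\ge2(1-C\varepsilon)/(n\hat m^2)$. Therefore $1-\lambda_*\le\hat m^2(1+C\varepsilon)$, and $\varepsilon$ is arbitrary.
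\end{proof}

\subsection{Near the singular matrices}

Put $a_c=\sqrt{\psi/(n\kappa)}$. For $a=a_ce^u$, we have $n\kappa a+\psi/a=(d/R)\cosh u$. So, for $R>1$,
\begin{equation}\label{eq:barrier}
\frac12\int_0^\infty\Big(d-n\kappa a-\frac\psi a\Big)_+\frac{\df a}a=d\,\Phi(R).
\end{equation}
If $\liminf R>1$, then $d\ge2\sqrt{n\kappa\psi}$, $\Phi(R)\le\log(2R)$ and $R\le Cd/\psi$. In that case (A2) gives
\begin{equation}\label{eq:size}
\log n=o(d\,\Phi(R))\qquad\text{and}\qquad d\,\Phi(R)=o(n).
\end{equation}

\begin{lemma}\label{lem:up}
(a) $\lambda(D_1)\le\exp\{-\frac12\kappa\psi(1-R-C\varepsilon)_+^2\}$.

(b) If $\liminf R>1$, then $1-\lambda(D_1)\ge\exp\{-(1+o(1))\,d\,\Phi(R)-C\varepsilon d\}$.
\end{lemma}

\begin{proof}
Let $\tau$ be a positive nondecreasing $C^1$ function on $(0,\varepsilon)$ with $\sup\tau=o(1)$. On $D_1$, let $\Gamma$ multiply each eigenvalue $b_i=1/a_i$ of $B$ with $a_i<\varepsilon$ by $1-\tau_i$, where $\tau_i=\tau(a_i)$. It leaves $\mu$, the eigenvectors and the other eigenvalues unchanged.

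This applies a strictly increasing $C^1$ function to the spectrum of $B$, so $\Gamma$ is injective. Its Jacobian is the product, over $i\le j$, of the divided differences of that function at $b_i$ and $b_j$ (Bhatia, 1997, Section V.3). These equal 1 unless $a_i<\varepsilon$. For such an $i$, they are as follows, with ties handled by continuity:
\begin{align*}
&1-\tau_i+a_i\tau'(a_i)\ge(1-\tau_i)(1+a_i\tau'(a_i))&&\text{if }j=i,\\
&1-\tau_i+b_j(\tau_j-\tau_i)/(b_i-b_j)\ge1-\tau_i&&\text{if }j>i,\ a_j<\varepsilon,\\
&1-\tau_i/(1-a_i/a_j)\ge1-\tau_i(1+Ca_i)&&\text{if }a_j>\kappa_0/2 .
\end{align*}
There are at most $p$ factors for each $i$. Since $S_\mu\succeq sI$, \eqref{eq:E} gives $\mathcal E\le\sum_{i:a_i<\varepsilon}h(a_i)$. Here, with $w=1/(1+a)$, $m=1-w$ and $\tau=\tau(a)$,
\begin{align*}
h(a)&=-\frac n2\log(1+\tau w)-\frac n2\,\frac{s\tau mw}{1+\tau w}-\alpha\log(1-\tau)-\frac{\psi\tau}{2a}\\
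&\qquad-p\log\{1-\tau(1+Ca)\}-\log(1+a\tau').
\end{align*}
Expand to second order in $\tau$. We have $w+smw-1=a(\kappa-a)/(1+a)^2$, $\alpha+p\le(n+d)/2$ and $p=o(n)$. Therefore
\begin{equation}\label{eq:h}
h(a)\le-\frac{\tau\,\omega(a)}2+(1+C\varepsilon)\frac{n\tau^2}2-\log(1+a\tau'),\qquad
\omega(a)=(1-C\varepsilon)n\kappa a+\frac\psi a-d .
\end{equation}
The sum bounding $\mathcal E$ has at least one term. So $\log\lambda(D_1)\le\sup h$ whenever $\sup h\le0$.

(a) We have $\omega\ge\omega_0=2\sqrt{n\kappa\psi}\,(\sqrt{1-C\varepsilon}-R)$, and we may assume $\omega_0>0$. Take the constant function $\tau=\omega_0/\{2n(1+C\varepsilon)\}$, which is $o(1)$. Then $h\le-\omega_0^2/\{8n(1+C\varepsilon)\}$, and (a) follows.

(b) Take
\[
\tau(a)=n^{-3}\exp\Big\{-\int_a^\infty\Big(1-\frac{\omega(b)}2\Big)_+\frac{\df b}b\Big\}.
\]
Then $0\le a\tau'\le n\tau$ and $\tau\omega/2+a\tau'\ge\tau$. So \eqref{eq:h} gives $h\le-\tau+Cn^2\tau^2\le-\tau(0+)/2$, and thus $1-\lambda(D_1)\ge\tau(0+)/4$. Now apply \eqref{eq:barrier} with $d+2$ and $(1-C\varepsilon)\kappa$ in place of $d$ and $\kappa$. This gives $\tau(0+)=n^{-3}e^{-(d+2)\Phi(\tilde R)}$, where $\tilde R=R(1+O(\varepsilon))$. Since $0\le R\,\Phi'(R)\le1$, we have $\Phi(\tilde R)\le\Phi(R)+C\varepsilon$. The result follows from \eqref{eq:size}.
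\end{proof}

\begin{lemma}\label{lem:slow}
If $\liminf R>1$, then $1-\lambda_*\le\exp\{-(1+o(1))\,d\,\Phi(R)\}$.
\end{lemma}

\begin{proof}
Let $a_-<a_+$ be the roots of $n\kappa a+\psi/a=d$, and let $u_\pm=\log a_\pm$. Then $a_+\le d/(n\kappa)\to0$ and $\psi/a_-\le d$, so Lemma~\ref{lem:law}(b) applies on $[u_-,u_+]$. On this interval $|(\log r)'|\le Cd$. Its length is $2\arccosh R\le2\Phi(R)+2$. By \eqref{eq:r} and \eqref{eq:barrier},
\[
\log r(u_+)-\log r(u_-)=-(1+o(1))\,d\,\Phi(R).
\]

Let $D=\{a_1\le a_+\}$, and fix a small $\delta>0$. By \eqref{eq:step} and \eqref{eq:a1},
\[
a_1'\le\big\{\psi+a_1\big(\sqrt{Cna_1}+\|Zv\|\big)^2\big\}/\chi_N^2 .
\]
Here $\|Zv\|^2\sim\chi^2_{n-1}$ and $\psi\le n\kappa a_+^2=o(na_+)$. Hence $K(x,D^c)\le e^{-cn}$ whenever $a_1\le e^{-\delta}a_+$. Using the test function $1_D$, and both parts of the conclusion of Lemma~\ref{lem:law}(b), we get
\[
1-\lambda(D)\le e^{-cn}+\frac{\Pi(e^{-\delta}a_+<a_1\le a_+)}{\Pi(a_-\le a_1\le e^\delta a_-)}
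\le e^{-cn}+2e^{C\delta d}\,\frac{r(u_+)}{r(u_-)} .
\]
Since $\Pi(D)\to0$ and $\delta$ is arbitrary, \eqref{eq:lower} and \eqref{eq:size} finish the proof.
\end{proof}

\begin{lemma}\label{lem:crit}
If $\psi$ is bounded and $\sqrt{\kappa\psi}\,(1-R)\to g\in[0,\infty)$, then $\liminf\lambda_*\ge e^{-g^2/2}$.
\end{lemma}

\begin{proof}
In this case $d=O(\sqrt n)$, and $a_c$ is of order $n^{-1/2}$. Apply Lemma~\ref{lem:law}(b) on $[a_c/2,2a_c]$. We first show that, from any sequence of states in $\mathcal G$ with $a_1/a_c\to1$,
\begin{equation}\label{eq:clt}
\sqrt n\,\log(a_1'/a_1)\ \Rightarrow\ \mathrm N(2g,4).
\end{equation}
Let $m=a_1/(1+a_1)$, and use the subscripts $v$ and $\perp$ for blocks relative to $v$ and its orthogonal complement. On $\mathcal G$, the matrix $M_\perp^{-1}$ is bounded.

\emph{Reduction to one entry.} We have $\|Y^TZ\|=O_P(\sqrt{np})$. With \eqref{eq:step} and \eqref{eq:wish}, this gives, in operator norm,
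\begin{align*}
n^{-1}M^{-1/2}TM^{-1/2}&=I+M^{1/2}SM^{1/2}+O_P(n^{-1/4}),\\
M^{1/2}B'M^{1/2}&=(I+M^{1/2}SM^{1/2})^{-1}+O_P(n^{-1/4}).
\end{align*}
Since $\|M^{1/2}v\|=O(n^{-1/4})$, the last matrix sends $v$ to $v+O_P(n^{-1/4})$. Thus $v^TB'v$ is of order $\sqrt n$, while $\|B'_{\perp v}\|$ and $\|B'_\perp\|$ are $O_P(1)$. The largest eigenvalue of $B'$ exceeds $v^TB'v$ by at most $\|B'_{\perp v}\|^2/(v^TB'v-\|B_\perp'\|)$. So, by \eqref{eq:a1},
\[
a_1'=\frac{1+O_P(1/n)}{\chi_N^2\,v^TT^{-1}v}.
\]

\emph{The Schur complement.} Let $z=Zv$, which is independent of $\Theta_\perp$, and let $H=\Theta_\perp(\psi I+\Theta_\perp^T\Theta_\perp)^{-1}\Theta_\perp^T$. Then $0\preceq H\preceq I$ and
\[
1/(v^TT^{-1}v)=\psi+m\,(z+\sqrt m\,Yv)^T(I-H)(z+\sqrt m\,Yv).
\]
With probability tending to 1, $\Theta_\perp^T\Theta_\perp\succeq cnI$. Hence $z^THz=\tr H+O_P(\sqrt p)=p+o_P(\sqrt n)$. The cross term $\sqrt m\,z^T(I-H)Yv$ is $O_P(n^{1/4})$.

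On $\mathcal G$ we have $\|(S-sI)v\|^2\le Cv^T(S-sI)v\to0$. Therefore
\[
\Theta_\perp^TYv=nM_\perp S_{\perp v}+O_P(\sqrt{np})=o_P(n),
\]
and so $v^TY^T(I-H)Yv=ns+o_P(n)$. Altogether,
\[
1/(v^TT^{-1}v)=\psi+m\{\|z\|^2+nms-p+o_P(\sqrt n)\}.
\]
Taking logarithms, and using $\log(m/a_1)=-a_1+O(1/n)$, we obtain
\[
\log\frac{a_1'}{a_1}=\kappa a_1+\frac\psi{na_1}-\frac dn+\frac{\|z\|^2-n}n-\frac{\chi_N^2-N}n+o_P(n^{-1/2}).
\]
The two random terms are independent, and \eqref{eq:clt} follows.

\emph{A test function.} Let $\xi=\sqrt n\log(a_1/a_c)$, fix $L$, and put $f=e^{-g\xi/2}1\{|\xi|<L\}$. By \eqref{eq:r}, the density of $\xi$ on $\mathcal G$ is $(1+o(1))r_0e^{g\xi}$, uniformly for $|\xi|<L$, where $r_0=r(\log a_c)/\sqrt n$. Also $\Pi(|\xi|<L,\ \mathcal G^c)=o(r_0)$. Since \eqref{eq:clt} holds along every sequence of states, it holds uniformly on $\mathcal G\cap\{|\xi|<L\}$. So, with $X\sim\mathrm N(2g,4)$,
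\[
\frac{\langle f,Kf\rangle}{\|f\|^2}\to\frac1{2L}\int_{-L}^L\E\big[e^{-gX/2}1\{|\xi+X|<L\}\big]\,\df\xi .
\]
As $L\to\infty$, the right side tends to $\E e^{-gX/2}=e^{-g^2/2}$. Since $\Pi(|\xi|<L)\to0$ for each $L$, the result follows from \eqref{eq:lower}.
\end{proof}

\subsection{Completion of the proof}

Let $f$ have mean zero and norm 1, and put $f_i=f1_{D_i}$. By Lemma~\ref{lem:loc} and \eqref{eq:facts},
\[
\langle f,Kf\rangle\le\langle f_0,Kf_0\rangle+\langle f_1,Kf_1\rangle+e^{-cn}.
\]
The mean of $f_0$ is at most $\Pi(D_0^c)^{1/2}$ in absolute value. By Lemma~\ref{lem:law}(a), $f_0$ is therefore within $e^{-cn}$ of a mean-zero function that vanishes off $D_0$. Lemma~\ref{lem:bulk}(a) now gives
\begin{equation}\label{eq:split}
\lambda_*\le\max\{\rEM+C\varepsilon,\ \lambda(D_1)\}+e^{-cn}.
\end{equation}

Recall that $\rho_*=\lambda_*$. If $\liminf R>1$, then \eqref{eq:size} shows that $e^{-cn}$ is negligible next to the bound in Lemma~\ref{lem:up}(b). Since $\varepsilon$ is arbitrary, \eqref{eq:split} gives $1-\lambda_*\ge\exp\{-(1+o(1))\,d\,\Phi(R)\}$. Lemma~\ref{lem:slow} is the reverse inequality. This proves (ii).

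For (i), it suffices to consider subsequences along which $\kappa$, $\psi$ and $R$ converge in $[0,\infty]$. There are three cases.
\begin{itemize}
\item If $\lim R>1$, then both sides of (i) tend to 1, by (ii).
\item If $\lim R<1$ and $\psi\to\infty$, then $\lambda(D_1)\to0$ for small $\varepsilon$, by Lemma~\ref{lem:up}(a). The claim follows from \eqref{eq:split} and Lemma~\ref{lem:bulk}(b).
\item If $\lim R\le1$ and $\psi$ is bounded, then \eqref{eq:split} and Lemma~\ref{lem:up}(a) give the upper bound as $\varepsilon\to0$. Lemmas~\ref{lem:bulk}(b) and \ref{lem:crit} give the lower bound. \qed
\end{itemize}

\section{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop:warm}}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), substitute $R=(p+1/2)/\sqrt{n\kappa}$ in Theorem~\ref{thm:main}, and note that $\Phi(R)\sim\log R$ as $R\to\infty$. For (b), $\nu\ge1$ implies $d\le3\nu$. So if $\nu=o(n)$, then (A2) holds and $R\to0$. Theorem~\ref{thm:main}(i) gives $\rho_*=\max\{\rEM,e^{-\kappa\psi/2}\}+o(1)$, which proves the first claim. If the second claim failed for every $\delta$, there would be a sequence with $\nu\ge1$, $\nu/n\to0$ and $\rho_*\to1$. This contradicts the same formula.
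\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
The first claim follows from Lemma~\ref{lem:law}(a). For the second, we may assume that $\rEM+\delta$ is bounded away from 1. Let $\Omega$ be the orthogonal projection onto the mean-zero functions that vanish off $D_0$. By Lemma~\ref{lem:bulk}(a), $\|\Omega K\Omega\|\le\rEM+\delta$ if $\varepsilon$ is small.

Every mean-zero $f$ satisfies $\|f-\Omega f\|\le2\|f1_{D_0^c}\|$, because $\Pi(D_0)\ge1/2$. By Lemma~\ref{lem:loc}, $\|1_{D_0^c}K1_{D_0}\|\le e^{-cn}$. Hence $\|K\Omega-\Omega K\Omega\|\le e^{-cn}$, and
\[
\|K^t\Omega\|\le(\rEM+\delta)\|K^{t-1}\Omega\|+e^{-cn}.
\]
It follows that $\|K^t\Omega\|\le(\rEM+\delta)^t+e^{-cn}$, with a smaller $c$. Now take $f=\df\Pi_0/\df\Pi-1$. Then $|f|\le L$ and $\|f-\Omega f\|\le Le^{-cn}$, and the total variation distance is at most $\|K^tf\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:trap}}

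The idea is to show that the $k$th moment of $a_1$ cannot grow past $(a^*/2)^k$ while the chain stays in $D=\{a_1\le a^*\}$. We use a theorem of Harg\'e (2004). If the density of a random vector is a $\mathrm N(b,\Sigma)$ density times a log-concave function, then every convex function of the vector has expectation at most that under the normal law with the same mean as the vector and covariance $\Sigma$.

Fix $x\in D$, let $v$ be a unit eigenvector of $A$ for $a_1$, and write $\|\cdot\|_k$ for the $L^k$ norm. Apply Harg\'e's theorem to $\pi(\theta\mid x)$ and the convex function $\{\sum_i(v^T(\theta_i-\bar\theta))^2\}^k$. Since $\E[v^T\theta_i\mid x]=v^T\mu+a_1v^Tg_i$, we obtain
\[
\|v^TTv-\psi\|_k\le a_1\|\chi^2_{n-1}(\phi)\|_k,\qquad\phi=a_1\sum_i\{v^T(g_i-\bar g)\}^2\le\bar sa_1n .
\]
Here $\chi^2_{n-1}(\phi)$ is noncentral with mean $n-1+\phi$. Its $j$th cumulant is $2^{j-1}(j-1)!\,(n-1+j\phi)$, which is at most that of $(1+\bar sa_1)\chi_n^2$. Moments are polynomials in the cumulants with nonnegative coefficients, so
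\[
\|\chi^2_{n-1}(\phi)\|_k\le(1+\bar sa_1)(n+2k)\le n\Big(1+\frac\nu{8n}\Big)^2\le n+\frac{17\nu}{64}.
\]
Also $\|1/\chi_N^2\|_k\le1/(N-2k)\le1/(n+13\nu/16)$. The bound \eqref{eq:a1} uses only \eqref{eq:cond}, so it remains valid here. Since $\nu\le n$, it yields
\[
\|a_1'\|_k\le\frac{\psi+a_1(n+17\nu/64)}{n+13\nu/16}\le\frac\psi n+\Big(1-\frac\nu{4n}\Big)a_1\le\frac\nu{4n}\cdot\frac{a^*}2+\Big(1-\frac\nu{4n}\Big)a_1 .
\]
The last step uses $\nu^2\ge64\bar s\psi n$.

Now let the current state be random, with values in $D$ and with $\|a_1\|_k\le a^*/2$. By Minkowski's inequality, $\|a_1'\|_k\le a^*/2$. By Markov's inequality, $\Pr(a_1'>a^*)\le2^{-k}$. Conditioning on $\{a_1'\le a^*\}$ does not increase $\|a_1'\|_k$, so the argument can be repeated. This proves the first claim.

For the stationary chain, it follows that
\[
\Pi(a_1\le a^*/2)\,(1-2^{-k})^t\le\langle1_D,(1_DK1_D)^t1_D\rangle\le\lambda(D)^t
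\]
for all $t$. Hence $\lambda(D)\ge1-2^{-k}$, and \eqref{eq:lower} gives the second claim. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.} \textbf{52}. arXiv:2304.06993.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} \textbf{22}.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} \textbf{22}.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. \emph{Conference on Learning Theory}.

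Davis, B. and Hobert, J. P. (2020). On the convergence complexity of Gibbs samplers for a family of simple Bayesian random effects models. arXiv:2004.14330.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} \textbf{39}.

Gelfand, A. E., Hills, S. E., Racine-Poon, A. and Smith, A. F. M. (1990). Illustration of Bayesian inference in normal data models using Gibbs sampling. \emph{J. Amer. Statist. Assoc.} \textbf{85}.

Gu, A., Shi, B. and Tian, K. (2026). Functional stochastic localization. arXiv:2602.03999.

Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} \textbf{130}.

Jin, Z. and Hobert, J. P. (2021). Dimension free convergence rates for Gibbs samplers for Bayesian linear mixed models. arXiv:2103.06324.

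Liu, J. and Hodges, J. S. (2003). Posterior bimodality in the balanced one-way random-effects model. \emph{J. R. Stat. Soc. B} \textbf{65}.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} \textbf{81}.

Mayberry, J. (2009). Gaussian perturbations of circle maps: a spectral approach. \emph{Ann. Appl. Probab.} \textbf{19}.

Qin, Q. and Hobert, J. P. (2022). Wasserstein-based methods for convergence complexity analysis of MCMC with applications. \emph{Ann. Appl. Probab.} \textbf{32}.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} \textbf{2}.

Roberts, G. O. and Tweedie, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \emph{J. Appl. Probab.} \textbf{38A}.

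Rosenthal, J. S. (1996). Analysis of the Gibbs sampler for a model related to James--Stein estimators. \emph{Stat. Comput.} \textbf{6}.

Sahu, S. K. and Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. \emph{Stat. Comput.} \textbf{9}.

Yang, J. and Rosenthal, J. S. (2023). Complexity results for MCMC derived from quantitative bounds. \emph{Ann. Appl. Probab.} \textbf{33}.
\par}

\end{document}
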